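\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\LARGE\bf The Reach of the Vector Exponential Model: Universal Approximation and Sharp Rates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
The vector exponential (VEXP) model takes the Wold filter of a multivariate time series to be the exponential of a matrix polynomial of degree $q$. Holan, McElroy, and Wu justified it by a mean square approximation theorem, which assumes that the true Wold filter has a convergent matrix logarithm. This assumption fails on an open set of stable VAR(2) models. We remove it: a stationary series is a mean square limit of VEXP processes if and only if it has a spectral density. We then show that the radius of convergence $R$ of the cepstral series governs the quality of the approximation. The approximants can share the innovations of the series, or deliver its optimal forecasts in the limit, exactly when $R\geq1$. For a stable and invertible VARMA process, the least mean square error decays geometrically with exact ratio $R^{-2}$ when $R>1$, and has exact order $(\log q)/q$ when $R<1$. A bivariate autoregression illustrates the transition.

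\medskip\noindent
{\bf Keywords:} Cepstral; Forecasting; Matrix logarithm; Remez inequality; Spectral density matrix; Wold filter.

\section{Introduction}

This paper determines which covariance stationary vector time series can be approximated by the VEXP model, and how quickly. The model was introduced by Holan, McElroy, and Wu (2014), henceforth HMW, as a multivariate version of the exponential model of Bloomfield (1973). Its parameters are unconstrained, yet every parameter value gives a stable, invertible, and identified process. Cavicchioli (2020) embedded it in a larger cepstral family and developed Whittle asymptotics. VARMA models achieve stability and invertibility through a nonlinear reparametrization (Ansley and Kohn, 1986; Roy, McElroy, and Linton, 2019).

The case for the VEXP as a general-purpose model rests on Proposition 1 of HMW. It states that if the Wold filter is $\Psi(z)=\exp\{\Omega(z)\}$, with $\Omega$ a power series convergent on the closed unit disc, then truncating $\Omega$ gives VEXP processes that converge in mean square. HMW infer that the model is dense among stable invertible processes, on the grounds that $\Omega$ exists whenever $\det\Psi$ has no zeros in the disc. (We refer throughout to the 2014 version of their paper.) That step is valid only for scalar series. Mortini and Rupp (2018) exhibited invertible holomorphic $2\times2$ matrices without a holomorphic logarithm, and work in complex analysis has since turned to products of two exponentials (Kutzschebauch and Studer, 2019; Brudnyi, 2020). The same obstruction limits the convergence of the Magnus series (Casas, 2007; Moan and Niesen, 2008). These papers concern exact representation. To our knowledge, they and the statistical literature leave open whether the VEXP class is dense.

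We prove that it is, and in a much larger space than HMW considered. Every stationary series with a spectral density is a mean square limit of VEXP processes. No invertibility, short memory, full rank, or cepstral representation is required. The construction does not truncate a logarithm of $\Psi$. It cuts narrow notches in the spectral density, placed so that the notched density has a polynomial cepstral representation.

We also find the cost of a missing logarithm. Let $R$ be the radius of convergence of the formal series $\log\Psi(z)$. Approximants driven by the original innovations, as those of HMW are, exist exactly when $R\geq1$. The same condition is necessary and sufficient for VEXP forecasts to become optimal. When $R<1$ and the spectrum is bounded above and below, the mean square error cannot decay faster than $(\log q)/q$, and our construction attains this order for every stable and invertible VARMA process.

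Section~\ref{sec:main} gives the background and the results, moving from approximation of the process to approximation of its innovations and then to rates. Section~\ref{sec:ex} works out a bivariate illustration, and Section~\ref{sec:conc} concludes. Proofs are collected in the Appendix.

\section{Approximation by the VEXP Model}\label{sec:main}

\subsection{Preliminaries: Wold filters and the cepstral radius}

Let $\{X_t\}$ be a real, mean-zero, covariance stationary $m$-variate series with autocovariances $\Gamma_h$. We write $B$ for the backshift operator, $\,'$ for transpose, $\,^*$ for conjugate transpose, and $D$ for the \emph{open} unit disc. On the unit circle $z=e^{-i\lambda}$, and $\av{h}=(2\pi)^{-1}\int_{-\pi}^{\pi}h\,d\lambda$. The spectral density $f$, when it exists, is normalized by $\Gamma_h=\av{fz^{-h}}$. With $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm, put
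\[
\|h\|_1=\av{\|h\|},\qquad \|h\|_2^2=\av{\|h\|_F^2},\qquad \|h\|_\infty=\operatorname*{ess\,sup}_\lambda\|h\|.
\]
A function of frequency is \emph{admissible} if it is Hermitian and has real Fourier coefficients. Spectral densities are admissible, and a scalar function is admissible when it is real and even. We abbreviate positive definite as pd.

A \emph{cepstral polynomial} is a polynomial $P(z)$ with real $m\times m$ coefficients and $P(0)=0$. A VEXP($q$) process is a mean-zero stationary series with spectral density
\begin{equation}\label{eq:vexp}
g(\lambda)=\exp\{P(z)\}\,S\,\exp\{P(z)\}^*,
\end{equation}
where $P$ is a cepstral polynomial of degree at most $q$ and $S$ is real and pd. Its Wold filter is $e^P$ and its innovation covariance is $S$. The least mean square error at order $q$ is
\[
d_q=\inf\ \EE\|X_t-Y_t\|^2 .
\]
The infimum is over VEXP($q$) processes $\{Y_t\}$ that are jointly stationary with $\{X_t\}$, on an enlarged probability space if necessary. If $f$ exists, we can write $X_t=f^{1/2}(B)\xi_t$ for a standard white noise $\{\xi_t\}$ and take $Y_t=g^{1/2}(B)\xi_t$. Thus, for every VEXP($q$) density $g$,
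\begin{equation}\label{eq:couple}
d_q\leq\|f^{1/2}-g^{1/2}\|_2^2\leq m\,\|f-g\|_1 .
\end{equation}
The second step is the inequality $\|A_1^{1/2}-A_2^{1/2}\|_F^2\leq\tr|A_1-A_2|$ for nonnegative definite matrices (Powers and St{\o}rmer, 1970).

We call $\{X_t\}$ \emph{regular} if $f$ exists and $\log\det f$ is integrable. Then (Wiener and Masani, 1957) $X_t=\Psi(B)\epsilon_t$, where the innovations $\epsilon_t$ have pd covariance $\Sigma$, and $\Psi$ is an outer function in the Hardy space $H^2$ with $\Psi(0)=I$. Moreover, $\log\det\Sigma=\av{\log\det f}$, and $\Psi\Sigma^{1/2}$ is the only outer factor of $f$ that is pd at the origin. The \emph{cepstral series}
\[
\Omega(z)=\sum_{k\geq1}\Omega_kz^k=\sum_{\ell\geq1}\frac{(-1)^{\ell+1}}{\ell}\{\Psi(z)-I\}^\ell
\]
always converges near the origin. We call the radius of convergence $R\in(0,\infty]$ of $\sum_k\Omega_kz^k$ the \emph{cepstral radius}. So $R\geq1$ exactly when $\Psi=e^\Omega$ on $D$ for a holomorphic $\Omega$ with $\Omega(0)=0$. The hypothesis of HMW implies $R\geq1$.

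\subsection{Approximation of the process}

The first result identifies the mean square closure of the VEXP class.

\begin{Proposition}\label{prop:univ}
Let $\{X_t\}$ be any mean-zero covariance stationary series.
\begin{enumerate}
\item[(a)] $d_q\to0$ if and only if $\{X_t\}$ has a spectral density $f$. In that case there are VEXP($q$) densities $g_q$ with $\|g_q-f\|_1\to0$.
\item[(b)] If $f\geq S$ almost everywhere for a real pd matrix $S$, then the $g_q$ in (a) can be chosen to have innovation covariance $S$.
\item[(c)] If $f$ exists and the block Toeplitz matrix of $\Gamma_0,\ldots,\Gamma_L$ is pd, then the $g_q$ in (a) can be chosen to have exactly these autocovariances for all large $q$.
\end{enumerate}
\end{Proposition}

The approximants are explicit. Suppose that $f\geq I$, and approximate $\log f$ by an admissible trigonometric polynomial $H\geq0$ of degree $p$. Let $\kappa\geq0$ be an even scalar trigonometric polynomial with mean one and period $2\pi/(2p+1)$. Then
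\[
g=\exp\{(1-\kappa)H\}
\]
is a VEXP density. Indeed, $1-\kappa=a(z)+a(\overline z)$ for a polynomial $a$ divisible by $z^{2p+1}$. Hence $P=aH$ is a cepstral polynomial, and it commutes with $P^*$ on the circle. If $\kappa$ is sharply peaked, then $g$ is close to $e^H$ outside $2p+1$ narrow notches. These notches remove very little variance, but they lower $\av{\log\det g}$ to zero.

The construction also gives rates, again with no assumption on $R$. We call a VARMA process \emph{stable and invertible} if $\Sigma$ is pd and the determinants of its two matrix polynomials have no zeros in the closed disc.

\begin{Proposition}\label{prop:upper}
Suppose that $f$ is continuous and pd at every frequency. Then
\[
d_q=\begin{cases}
O\big(\{(\log q)/q\}^{2\alpha/(2\alpha+1)}\big)&\text{if $f$ is in the H\"older class $C^\alpha$, $\alpha>0$},\\
O\big((\log q)^2/q\big)&\text{if $f$ is real analytic},\\
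O\big((\log q)/q\big)&\text{if $\{X_t\}$ is a stable and invertible VARMA}.
\end{cases}
\]
\end{Proposition}

\subsection{Approximation of the innovations}

The processes in Proposition~\ref{prop:univ} have their own innovations, whereas HMW apply VEXP filters to the innovations of $\{X_t\}$. The next result gives the exact range of this stronger kind of approximation. Note that $\exp\{-P(B)\}X_t$ is the one-step forecast error obtained by using the model (\ref{eq:vexp}), while $\epsilon_t$ is the optimal error.

\begin{Proposition}\label{prop:innov}
For a regular series the following are equivalent.
\begin{enumerate}
\item[(i)] $R\geq1$.
\item[(ii)] $\exp\{P_n(B)\}\epsilon_t\to X_t$ in mean square for some cepstral polynomials $P_n$.
\item[(iii)] $\exp\{-P_n(B)\}X_t\to\epsilon_t$ in mean square for some cepstral polynomials $P_n$.
\item[(iv)] There are VEXP densities $g_n$, with innovation covariances $S_n$, such that $\|g_n-f\|_1\to0$ and $\det S_n\to\det\Sigma$.
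\end{enumerate}
\end{Proposition}

Nothing is assumed on the unit circle, so spectral zeros and long memory are allowed. In (ii) one can take for $P_n$ a truncation of $\Omega(\rho_nz)$, with $\rho_n\uparrow1$ slowly.

\subsection{Sharp rates}

The cepstral radius controls the error of the best VEXP approximation, whatever innovations it uses.

\begin{Proposition}\label{prop:lower}
Suppose that $c_-I\leq f\leq c_+I$ almost everywhere, where $0<c_-\leq c_+<\infty$. Then
\begin{equation}\label{eq:geom}
\limsup_{q\to\infty}d_q^{1/(2q)}=\min\{1,1/R\}.
\end{equation}
If $R<1$, then
\begin{equation}\label{eq:low}
\liminf_{q\to\infty}\frac{q\,d_q}{\log q}\geq\frac{c_-}{\pi}.
\end{equation}
\end{Proposition}

The constant in (\ref{eq:low}) does not shrink as $R$ approaches one. For VARMA processes the upper and lower bounds match.

\begin{Proposition}\label{prop:varma}
Let $\{X_t\}$ be a stable and invertible VARMA process.
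\begin{enumerate}
\item[(a)] If $R>1$, then $\limsup d_q^{1/(2q)}=1/R$.
\item[(b)] If $R=1$, then $d_q=O\big((\log q)^2/q^2\big)$, but $d_q$ does not decay geometrically.
\item[(c)] If $R<1$, then $q\,d_q/\log q$ is bounded away from zero and infinity for large $q$. The same is true with $d_q$ replaced by the infimum of $\|f-g\|_1$ over VEXP($q$) densities.
\end{enumerate}
For all $m\geq2$ and $p\geq2$, case (c) occurs on a nonempty open set of stable VAR($p$) coefficients.
\end{Proposition}

\subsection{Applications of the results}

By Proposition~\ref{prop:univ}(c), a nondegenerate sample of fixed length from a mean-zero stationary Gaussian series with a spectral density has exactly the distribution of a Gaussian VEXP sample. The order required may be large.

For forecasting the position is different. If $R<1$, then by Proposition~\ref{prop:innov} the excess mean square error of the one-step VEXP forecast from an infinite past has a positive lower bound, valid for all orders and all parameter values. If in addition $f$ is continuous and pd, then VEXP spectra cannot converge to $f$ uniformly, because uniform convergence would imply (iv).

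\section{A Bivariate Illustration}\label{sec:ex}

For $\phi>0$, consider the VAR(2) process
\[
X_{1,t}=\phi X_{2,t-1}+\epsilon_{1,t},\qquad
X_{2,t}=\phi X_{1,t-1}-\phi^2X_{2,t-2}+\epsilon_{2,t},
\]
with any pd innovation covariance. Its autoregressive polynomial has determinant one, so it is stable for every $\phi$. With $y=\phi z/2$, its Wold filter is
\[
\Psi(z)=\begin{pmatrix}1+\phi^2z^2&\phi z\\ \phi z&1\end{pmatrix}=(1+2y^2)I+2yJ,
\qquad J=\begin{pmatrix}y&1\\1&-y\end{pmatrix}.
\]
Put $y=\sinh x$. Since $J^2=(\cosh x)^2I$, we have $\exp\{2xJ/\cosh x\}=\cosh(2x)I+2yJ=\Psi$, and therefore
\[
\Omega(z)=\frac{2\operatorname{arsinh}y}{\sqrt{1+y^2}}\begin{pmatrix}y&1\\1&-y\end{pmatrix}.
\]
This is holomorphic for $|y|<1$ and unbounded as $y\to i$, so $R=2/\phi$. The singularity is an eigenvalue collision of the kind familiar from the Magnus series.

For $\phi<2$ the error $d_q$ decays geometrically with ratio $\phi^2/4$. For $\phi>2$ the process is still a VEXP limit, but the error has order $(\log q)/q$, and no sequence of VEXP filters applied to $\{\epsilon_t\}$ converges to it. Since $\det\Psi\equiv1$, the determinant condition of HMW does not detect the change.

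\section{Conclusion}\label{sec:conc}

The VEXP class is dense in mean square among all stationary series with a spectral density. This establishes and extends the density asserted by HMW, by an argument that needs no logarithm of the Wold filter. The cepstral radius decides whether the innovations and forecasts can also be recovered, and it determines the order of the error for VARMA processes with $R\neq1$.

We do not claim that the first two rates in Proposition~\ref{prop:upper}, the rate in Proposition~\ref{prop:varma}(b), or the constant in (\ref{eq:low}) are optimal. The behavior of likelihood-based estimates when $R<1$ also remains to be studied.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Below, $C$ denotes a constant that may change from line to line and does not depend on $q$.

\subsection*{A.1\quad Limits of Exponential Representations}

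Let $W$ be an $m\times m$ matrix with characteristic polynomial $\chi$. Let $\mathcal C_\chi$ be the companion matrix, which represents multiplication by $t$ on $\CC[t]/(\chi)$ in the basis $1,t,\ldots,t^{m-1}$. We index its rows and columns from zero. If $\varphi$ is holomorphic near the spectrum of $W$, then
\begin{equation}\label{eq:comp}
\varphi(W)=\sum_{j=0}^{m-1}[\varphi(\mathcal C_\chi)]_{j0}\,W^j .
\end{equation}
To see this, replace $\varphi$ by its Hermite interpolating polynomial at the roots of $\chi$. Neither $\varphi(W)$ nor $\varphi(\mathcal C_\chi)$ changes, and column zero of the latter lists the coefficients of that polynomial.

For $m\geq2$, define $V(\chi)$ by $V_{jk}=[\exp(k\mathcal C_\chi)]_{j0}$ for $0\leq j,k<m$. Its entries are entire functions of the coefficients of $\chi$. By (\ref{eq:comp}), $e^{kW}=\sum_jV_{jk}W^j$. Cramer's rule then gives
\begin{equation}\label{eq:cramer}
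(\det V)\,W=\sum_{k=0}^{m-1}[\operatorname{adj}V]_{k1}\,(e^{W})^k .
\end{equation}
When $\chi(t)=t^m$ we have $V_{jk}=k^j/j!$, so $\det V$ is a nonzero multiple of a Vandermonde determinant and does not vanish.

\begin{Lemma}\label{lem:closed}
Let $P_n$ be holomorphic matrix functions on $D$ with $P_n(0)=0$, and suppose that $e^{P_n}\to\Psi$ locally uniformly. Then the cepstral series $\Omega$ of $\Psi$ has $R\geq1$, and $P_n\to\Omega$ locally uniformly.
\end{Lemma}

\paragraph{Proof.}
We first bound the eigenvalues, by a spectral Schwarz argument in a half-plane; the same device appears in Boguslavskaya (2026, Section 3). Fix $\rho<1$ and choose $c>0$ such that $\|e^{P_n}\|<e^c$ on $|z|\leq\rho$ for all $n$. There, each eigenvalue $\mu$ of $P_n$ has real part less than $c$. Hence $W=P_n(2cI-P_n)^{-1}$ is holomorphic, vanishes at the origin, and has its eigenvalues in $D$. The scalar function $\tr W^k$ is bounded by $m$ and vanishes to order at least $k$ at the origin, so $|\tr W^k|\leq m(|z|/\rho)^k$. The spectral radius of $W$ equals $\limsup_k|\tr W^k|^{1/k}$, and is thus at most $|z|/\rho$. It follows that $|\mu|\leq2c|z|/(\rho-|z|)$ for $|z|<\rho$. So the characteristic polynomials $\chi_n$ of $P_n$ have coefficients that are locally bounded in $D$, uniformly in $n$.

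If $m=1$, this already bounds $P_n$. If $m\geq2$, the holomorphic functions $\det V(\chi_n)$ are locally uniformly bounded and share a nonzero value at the origin. By Montel's theorem, any subsequence has a further subsequence along which they converge locally uniformly to a function that is not identically zero. There are circles $|z|=\rho$, with $\rho$ arbitrarily near one, on which this limit has no zeros. By (\ref{eq:cramer}), the $P_n$ in the subsequence are uniformly bounded on each such circle, and hence inside it by the maximum principle.

In either case a further subsequence converges to a holomorphic $P$ on $D$ with $P(0)=0$ and $e^P=\Psi$. Near the origin $P$ is the principal logarithm of $\Psi$, so its Taylor series is $\Omega$. Thus $R\geq1$. The limit does not depend on the subsequence, so the whole sequence converges. $\quad\Box$

\medskip
The next lemma shows that a sufficiently accurate approximation of the process also approximates its Wold filter. We use the sharp Remez inequality of Tikhonov and Yuditskii (2018, Theorem 1.1): a trigonometric polynomial of degree at most $q$, whose modulus is at most one outside a subset of $[-\pi,\pi]$ of Lebesgue measure at most $s\in(0,2\pi)$, has modulus at most $\cosh\{2q\operatorname{arcosh}\sec(s/4)\}$ everywhere.

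\begin{Lemma}\label{lem:remez}
Let $c_-I\leq f\leq c_+I$ and $0<\theta<1$. Suppose that, along a sequence of orders $q$, there are VEXP($q$) processes with cepstral polynomials $P_q$, jointly stationary with $\{X_t\}$, whose mean square errors are at most $\delta_q>0$. If
\[
\eta_q=\delta_q\exp\{\pi q\delta_q/(\theta^3c_-)\}\to0,
\]
then $\|e^{P_q}-\Psi\|_2^2\leq C\eta_q$ for all large $q$ in the sequence.
\end{Lemma}

\paragraph{Proof.}
We drop the subscript $q$ and write the VEXP density as in (\ref{eq:vexp}). The pair of processes has a joint spectral density, since each of them has a density. Let $A_1$ and $A_2$ be the two block rows of its Hermitian square root, and put $\Delta=\|A_1-A_2\|_F$. Then $f=A_1A_1^*$, $g=A_2A_2^*$, and $\av{\Delta^2}\leq\delta$. The set $\mathcal E=\{\Delta>\theta\sqrt{c_-}\}$ has Lebesgue measure at most $s=2\pi\delta/(\theta^2c_-)$.

Off $\mathcal E$, the singular values of $A_2$ lie between $(1-\theta)\sqrt{c_-}$ and $2\sqrt{c_+}$. There $|\log\det g|\leq C$ and $\|g-f\|\leq C\Delta$. Now
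\[
\log\det g=\log\det S+2\operatorname{Re}\tr P(z)
\]
is a trigonometric polynomial of degree at most $q$. Since $\operatorname{arcosh}\sec x\leq x/\theta$ for small $x>0$, the Remez inequality gives, for large $q$,
\begin{equation}\label{eq:logdet}
\|\log\det g\|_\infty\leq Ce^{qs/(2\theta)}=C\eta/\delta .
\end{equation}

Let $x_1,\ldots,x_m$ be the eigenvalues of $f^{-1}g$, and put
\[
k=\tr(f^{-1}g)-m-\log\det(f^{-1}g)=\sum_j(x_j-1-\log x_j).
\]
Off $\mathcal E$, the $x_j$ lie in a fixed compact subset of $(0,\infty)$ and $|x_j-1|\leq C\Delta$, so $k\leq C\Delta^2$. On $\mathcal E$ we have $\tr(f^{-1}g)\leq C(1+\Delta^2)\leq C\Delta^2$, and (\ref{eq:logdet}) controls the logarithm. Therefore $\av{k}\leq C\delta+Cs\eta/\delta\leq C\eta$.

Because $\Psi$ is outer and $f\geq c_-I$, the function $\Psi^{-1}$ is bounded and holomorphic in $D$. Set $W=\Sigma^{-1/2}\Psi^{-1}e^PS^{1/2}$ and $W_0=W(0)=\Sigma^{-1/2}S^{1/2}$. Then $\tr(f^{-1}g)=\|W\|_F^2$ and $\av{\log\det(f^{-1}g)}=\log\det(W_0W_0')$. Parseval's identity yields
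\[
\av{k}=\|W-W_0\|_2^2+\{\tr(W_0W_0')-m-\log\det(W_0W_0')\}.
\]
Both terms are nonnegative. The second tends to zero, so $S\to\Sigma$. The first is at most $C\eta$. The lemma now follows from $e^P-\Psi=\Psi\Sigma^{1/2}(W-W_0)S^{-1/2}$ and $\|\Psi\Sigma^{1/2}\|_\infty^2\leq c_+$. $\quad\Box$

\subsection*{A.2\quad Construction of the Notched Spectra}

The notches come from a power of the Fej\'er kernel, as in the classical Jackson kernels.

\begin{Lemma}\label{lem:kernel}
For $n\geq2$ there is an even trigonometric polynomial $K_n\geq0$ of degree at most $n$ such that $\av{K_n}=1$ and, for every $A\geq0$,
\[
\av{\min(1,AK_n)}\leq(e\lceil\log n\rceil+3A)/n .
\]
\end{Lemma}

\paragraph{Proof.}
Let $s=\lceil\log n\rceil$, $\ell=\lfloor n/s\rfloor+1$, and $J(\lambda)=[\sin(\ell\lambda/2)/\{\ell\sin(\lambda/2)\}]^{2s}$. The degree of $J$ is $s(\ell-1)\leq n$. Since $J(0)=1$ and each Fourier coefficient has modulus at most $\av J$, we have $\av J\geq1/(2n+1)$. Put $K_n=J/\av J$. For $e\pi/\ell\leq|\lambda|\leq\pi$ we have $\ell|\sin(\lambda/2)|\geq e$, so $K_n\leq(2n+1)e^{-2s}\leq3/n$. The other frequencies make up a fraction at most $e/\ell\leq es/n$ of the circle. $\quad\Box$

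\begin{Lemma}\label{lem:notch}
Let $T$ be an admissible matrix trigonometric polynomial of degree at most $p$, let $r\geq0$, and put $N=rp+1$. Let $b_0,\ldots,b_r$ be real even trigonometric polynomials of degree at most $p_1$, and let $\beta_k$ be the part of $b_k$ with frequencies $|j|<N$. Set
\[
H=\sum_{k=0}^rb_kT^k,\qquad G=\sum_{k=0}^r\beta_kT^k,\qquad\kappa(\lambda)=K_n\{(2N-1)\lambda\}.
\]
If $M$ is a real number with $G+MI\geq0$, then
\[
g=\exp\{H-\kappa(G+MI)\}
\]
is a VEXP($q$) density for $q\geq\max\{p_1+N,\,2N(n+1)\}$, with innovation covariance $e^{-M}I$. Moreover,
\begin{equation}\label{eq:notch}
\|e^H-g\|_1\leq\|e^H\|_\infty\,\frac{e\lceil\log n\rceil+3\|G+MI\|_\infty}{n}.
\end{equation}
\end{Lemma}

\paragraph{Proof.}
We have $\log g=-MI+\sum_ku_kT^k$, where
\[
u_k=(b_k-\beta_k)+(1-\kappa)\big(\beta_k+M1_{\{k=0\}}\big).
\]
The function $1-\kappa$ has only frequencies $|j|\geq2N-1$, and $\beta_k$ has only frequencies $|j|\leq N-1$. So the real even function $u_k$ has only frequencies $|j|\geq N$. Thus $u_k=a_k(z)+a_k(\overline z)$, where $a_k$ is a real polynomial divisible by $z^N$, of degree at most $\max\{p_1,(2N-1)n+N-1\}$.

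Each $T^k$ is a Laurent polynomial in $z$ with real coefficients and exponents between $-(N-1)$ and $N-1$. Hence $P=\sum_ka_kT^k$ is a cepstral polynomial of degree at most $q$. On the circle $T$ is Hermitian, so $P^*=\sum_k\overline{a_k}\,T^k$ commutes with $P$. Therefore
\[
e^P(e^{-M}I)(e^P)^*=\exp\{P+P^*-MI\}=g .
\]
Finally, $H$ and $G$ commute, so $e^H-g=e^H[I-\exp\{-\kappa(G+MI)\}]$. Since $0\leq1-e^{-x}\leq\min(1,x)$ for $x\geq0$, Lemma~\ref{lem:kernel} gives (\ref{eq:notch}). $\quad\Box$

\medskip
The choice $r=1$, $b_0=0$, $b_1=1$ gives $H=G=T$ and order $2(p+1)(n+1)$. We call this the \emph{basic case}.

\subsection*{A.3\quad Technical Proofs}

\paragraph{Proof of Proposition \ref{prop:univ}.}
The VEXP classes are nested, so it suffices to find arbitrarily good approximants of some order.

We begin with (b). If $g=e^P(e^P)^*$, then $S^{1/2}gS^{1/2}$ is a VEXP density with cepstral polynomial $S^{1/2}PS^{-1/2}$ and innovation covariance $S$. So we may assume that $S=I$. Let $\sigma_j$ denote the $j$th Fej\'er mean. The functions $\sigma_jf\geq I$ are continuous and admissible, and they converge to $f$ in $L^1$. For fixed $j$, the admissible polynomials $H=\sigma_p(\log\sigma_jf)\geq0$ converge uniformly to $\log\sigma_jf$ as $p\to\infty$. For fixed $j$ and $p$, the basic case of Lemma~\ref{lem:notch} with $M=0$ gives VEXP densities with innovation covariance $I$ that converge to $e^H$ in $L^1$ as $n\to\infty$. Choosing $j$, $p$, and $n$ in this order proves (b).

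For (a), if $f$ exists, apply (b) to $f+\varepsilon I$, let $\varepsilon\to0$, and use (\ref{eq:couple}). Conversely, let $F_X$ be the spectral measure of $\{X_t\}$, and let $\mathcal N$ be a Borel set of Lebesgue measure zero. A VEXP process $\{Y_t\}$ has no spectral mass on $\mathcal N$, so
\[
\tr F_X(\mathcal N)=\tr F_{X-Y}(\mathcal N)\leq\EE\|X_t-Y_t\|^2 .
\]
If $d_q\to0$, then $F_X$ is therefore absolutely continuous.

For (c), the Yule--Walker VAR($L$) density $f_L$ is continuous and pd, and it reproduces $\Gamma_0,\ldots,\Gamma_L$. Replacing $f$ by $(1-\varepsilon)f+\varepsilon f_L$ and rescaling, we may assume that $f\geq2I$. Fix $0<\eta\leq1$. Let $\mathcal B$ be the compact convex set of admissible trigonometric polynomials $u$ of degree at most $L$ with $\|u\|_\infty\leq\eta$. Let $g_u$ be the density obtained by applying the construction in (b) to $f+u\geq I$, with $j,p,n$ independent of $u$. It depends continuously on $u$. By compactness, each of the three limits in (b) is uniform over $\mathcal B$, so we can arrange that
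\[
\|f+u-g_u\|_1\leq\eta/(2L+1)\qquad\text{for all }u\in\mathcal B .
\]
Let $\Pi$ be the Fourier projection onto frequencies of modulus at most $L$. Then $u\mapsto\Pi(f+u-g_u)$ maps $\mathcal B$ continuously into itself, and by Brouwer's theorem it has a fixed point. At that point $\Pi g_u=\Pi f$ and $\|g_u-f\|_1\leq2\eta$. $\quad\Box$

\paragraph{Proof of Proposition \ref{prop:upper}.}
If $f\in C^\alpha$, then $\log f\in C^\alpha$. Jackson's theorem gives an admissible $H$ of degree $p$ with $\|H-\log f\|_\infty\leq\varepsilon_p=Cp^{-\alpha}$. If $f$ is real analytic, Fourier partial sums give the same with $\varepsilon_p=Ce^{-cp}$ for some $c>0$. Apply the basic case of Lemma~\ref{lem:notch} with $M=\|H\|_\infty$, which is bounded, and $n=\lfloor q/(2p+2)\rfloor-1$. By (\ref{eq:couple}), the Powers--St{\o}rmer inequality, and (\ref{eq:notch}),
\[
d_q\leq2\|f^{1/2}-e^{H/2}\|_2^2+2m\|e^H-g\|_1\leq C\{\varepsilon_p^2+p(\log q)/q\}.
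\]
Take $p$ of order $(q/\log q)^{1/(2\alpha+1)}$ in the first case, and $p=\lceil c^{-1}\log q\rceil$ in the second.

In the VARMA case, $f=T/w$, where $T$ is an admissible pd trigonometric polynomial and $w$ is a positive even scalar trigonometric polynomial. The characteristic polynomial $\chi$ of $T(\lambda)$ has positive roots, and its coefficients are real even trigonometric polynomials. By (\ref{eq:comp}),
\[
\log f=\sum_{k=0}^{m-1}\widetilde b_kT^k,\qquad
\widetilde b_k=[\log\mathcal C_\chi]_{k0}-1_{\{k=0\}}\log w .
\]
The $\widetilde b_k$ are real, even, and real analytic. Apply Lemma~\ref{lem:notch} with $r=m-1$, taking $b_k$ to be the Fourier partial sum of $\widetilde b_k$ of order $p_1=\lfloor q/2\rfloor$ and $n=\lfloor q/(2N)\rfloor-1$. Here $N$ is fixed. For large $q$ the function $G$ does not depend on $q$, so $M$ can be fixed too. Also $\|H-\log f\|_\infty$ decays geometrically. Thus (\ref{eq:notch}) gives
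\begin{equation}\label{eq:L1}
\|f-g\|_1\leq C(\log q)/q,
\end{equation}
and (\ref{eq:couple}) completes the proof. $\quad\Box$

\paragraph{Proof of Proposition \ref{prop:innov}.}
Statement (ii) says that $e^{P_n}\to\Psi$ in $H^2$, and (iii) says that $e^{-P_n}\Psi\to I$ in $H^2$.

(i) $\Rightarrow$ (ii). As $\rho\uparrow1$, $\Psi(\rho z)=\exp\{\Omega(\rho z)\}$ converges to $\Psi$ in $H^2$. For fixed $\rho$, the Taylor polynomials of $\Omega(\rho z)$ converge uniformly on the circle.

(ii) $\Rightarrow$ (iv). Take $S_n=\Sigma$ and use the Cauchy--Schwarz inequality.

(iv) $\Rightarrow$ (i). We need the continuity of spectral factorization (Barclay, 2004; Ephremidze, Janashia, and Lagvilava, 2011), and include the short argument. The functions $F_n=e^{P_n}S_n^{1/2}$ are bounded in $H^2$. Along a subsequence they converge weakly, and so locally uniformly, to some $F\in H^2$. The matrix $F(0)$ is pd, with $\{\det F(0)\}^2=\det\Sigma$. For every bounded vector function $v$, weak lower semicontinuity gives
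\[
\av{v^*FF^*v}\leq\lim\av{v^*g_nv}=\av{v^*fv},
\]
so $FF^*\leq f$ almost everywhere. Jensen's inequality for $\det F\in H^{2/m}$ now yields
\[
\log\det\Sigma\leq\av{\log\det FF^*}\leq\av{\log\det f}=\log\det\Sigma .
\]
Hence $FF^*=f$ and $F$ is outer, so $F=\Psi\Sigma^{1/2}$. It follows that $e^{P_n}=F_nF_n(0)^{-1}\to\Psi$ locally uniformly along the subsequence, and Lemma~\ref{lem:closed} applies.

(iii) $\Rightarrow$ (i). We have $e^{-P_n}\Psi\to I$ locally uniformly in $D$. So $e^{P_n}\to\Psi$ locally uniformly, and Lemma~\ref{lem:closed} applies again.

(i) $\Rightarrow$ (iii). Put $U_\rho(z)=\Psi(\rho z)^{-1}\Psi(z)\in H^2$ and $u_\rho=\log^+\|U_\rho\|$, and let $\rho\uparrow1$ along a sequence. Then $U_\rho\to I$ almost everywhere on the circle, and
\[
u_\rho\leq\log^+\|\Psi(z)\|+(m-1)\log^+\|\Psi(\rho z)\|+\big|\log|\det\Psi(\rho z)|\big| .
\]
The first two terms are bounded in $L^2$. The third converges in $L^1$, because $\det\Psi$ is outer. So the $u_\rho$ are uniformly integrable, and $\av{u_\rho}\to0$.

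Let $h_\rho$ be the scalar outer function with modulus $e^{-u_\rho}$ and $h_\rho(0)>0$. Its logarithm has real Taylor coefficients, since $u_\rho$ is even. We have $|h_\rho|\leq1$ and $h_\rho(0)=e^{-\av{u_\rho}}\to1$, so $\|h_\rho-1\|_2^2\leq2-2h_\rho(0)\to0$. Thus $h_\rho U_\rho\to I$ in measure. Since $\|h_\rho U_\rho\|\leq1$, the convergence also holds in $L^2$. For fixed $\rho$, dominated convergence gives $h_\rho(\tau z)U_\rho\to h_\rho U_\rho$ in $L^2$ as $\tau\uparrow1$. Hence, with
\[
Q(z)=\Omega(\rho z)-\log\{h_\rho(\tau z)/h_\rho(0)\}\,I,
\]
the function $e^{-Q}\Psi=\{h_\rho(\tau z)/h_\rho(0)\}U_\rho$ can be made arbitrarily close to $I$ in $H^2$. The function $Q$ has real coefficients, vanishes at the origin, and is holomorphic on a neighborhood of the closed disc. So it can be replaced by a Taylor polynomial. $\quad\Box$

\paragraph{Proof of Proposition \ref{prop:lower}.}
Suppose that (\ref{eq:low}) fails. Then there is $\gamma\in(0,c_-/\pi)$ such that $d_q<\delta_q=\gamma(\log q)/q$ for infinitely many $q$. Choose $\theta<1$ with $\pi\gamma<\theta^3c_-$. In Lemma~\ref{lem:remez},
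\[
\eta_q=\gamma(\log q)\,q^{\pi\gamma/(\theta^3c_-)-1}\to0 .
\]
So $e^{P_q}\to\Psi$ in $H^2$ along these orders, and Lemma~\ref{lem:closed} gives $R\geq1$. This proves (\ref{eq:low}).

We turn to (\ref{eq:geom}). Its left side is at most one, because $d_q$ is bounded. If $1<\rho<R$, the degree $q$ truncation $P_q$ of $\Omega$ satisfies $\|P_q-\Omega\|_\infty\leq C\rho^{-q}$. Taking $Y_t=\exp\{P_q(B)\}\epsilon_t$ gives $d_q\leq C\rho^{-2q}$. So the left side of (\ref{eq:geom}) is at most the right side.

For the reverse inequality, suppose that $\rho>1$ and $d_q<\rho^{-2q}$ for all large $q$. We must show that $R\geq\rho$. Lemma~\ref{lem:remez} gives cepstral polynomials $P_q$ of degree at most $q$ with $\|e^{P_q}-\Psi\|_2\leq C\rho^{-q}$. By Lemma~\ref{lem:closed}, $R\geq1$ and $P_q\to\Omega$ locally uniformly.

The Jacobian determinant of the matrix exponential at $\Omega(z)$ is holomorphic in $D$ and equals one at the origin. So it has no zeros on $|z|=\tau$ for all but countably many $\tau<1$. On such a circle, the inverse function theorem and compactness give, for large $q$,
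\[
\|P_q(z)-\Omega(z)\|\leq C_\tau\|e^{P_q(z)}-\Psi(z)\|\leq C_\tau'\rho^{-q}.
\]
The coefficient of $z^{q+1}$ in $\Omega-P_q$ is $\Omega_{q+1}$, so Cauchy's estimate gives $\|\Omega_{q+1}\|\leq C_\tau'\rho^{-q}\tau^{-q-1}$. Hence $R\geq\rho\tau$, and we let $\tau\uparrow1$. $\quad\Box$

\paragraph{Proof of Proposition \ref{prop:varma}.}
Part (a) and the last assertion of (b) follow from (\ref{eq:geom}). Part (c) follows from (\ref{eq:couple}), (\ref{eq:low}), and (\ref{eq:L1}).

For the final claim, the Wold filter of a stable VAR($p$) depends continuously on its coefficients, locally uniformly in $D$. By Lemma~\ref{lem:closed}, the coefficients with $R\geq1$ form a relatively closed set. Its complement contains the example of Section~\ref{sec:ex} with $\phi>2$, extended by white noise components and zero coefficients.

It remains to prove the upper bound in (b). Here $m\geq2$, since a stable and invertible scalar ARMA has $R>1$. We first show that, for some $\nu\geq0$,
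\begin{equation}\label{eq:growth}
\|\Omega(z)\|\leq C(1-|z|)^{-\nu}\qquad(z\in D).
\end{equation}
Fix $z_0$ on the circle. The function $\Psi$ is holomorphic and nonsingular near $z_0$. By Puiseux's theorem, on $\mathcal U=D\cap\{|z-z_0|<\varepsilon\}$ with $\varepsilon$ small, its eigenvalues are $\exp\{\mu_j(\zeta)\}$. Here $\zeta$ is a branch of a root of $z-z_0$, and the $\mu_j$ are holomorphic on a disc about zero that contains $\zeta(\mathcal U)$. At each point of $\mathcal U$, the characteristic polynomial $\chi$ of $\Omega(z)$ equals $\prod_j\{t-\mu_j(\zeta)-2\pi in_j\}$ for some integers $n_j$. One choice of integers occurs at uncountably many points, and hence throughout $\mathcal U$ by the identity theorem.

So $V(\chi)$ extends holomorphically in $\zeta$ to a neighborhood of zero. Its determinant is not identically zero, because it is holomorphic for $z\in D$ and nonzero at $z=0$. By (\ref{eq:cramer}), $\|\Omega(z)\|$ is bounded by a power of $|z-z_0|^{-1}$ near $z_0$. Compactness of the circle gives (\ref{eq:growth}), and Cauchy's estimate gives $\|\Omega_k\|\leq Ck^\nu$.

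Now put $\rho=1-\gamma(\log q)/q$, where $\gamma$ is a large constant. Let $Q(z)=\Omega(\rho z)$, and let $P$ be its Taylor polynomial of degree $q$. For large $q$ we have $\|Q\|_\infty\leq Cq^\nu$ and
\[
\|P-Q\|_\infty\leq C\rho^{q/2}\sum_{k\geq1}k^\nu\rho^{k/2}\leq Cq^{\nu+1-\gamma/2}.
\]
The real parts of the eigenvalues of $Q$ are bounded above, because $e^Q=\Psi(\rho z)$ is bounded. The Schur triangular form therefore gives $\|e^{tQ}\|\leq\Lambda=Cq^{\nu(m-1)}$ for $0\leq t\leq1$ (Van Loan, 1977). Iterating Duhamel's formula,
\[
\|e^P-e^Q\|_\infty\leq\Lambda\{\exp(\Lambda\|P-Q\|_\infty)-1\}\leq C/q
\]
when $\gamma$ is large enough. Also $\|e^Q-\Psi\|_\infty\leq C(1-\rho)$, since $\Psi$ is holomorphic on a neighborhood of the closed disc. Taking $Y_t=\exp\{P(B)\}\epsilon_t$ gives $d_q\leq C(\log q)^2/q^2$. $\quad\Box$

\section*{References}
\begin{description}
\item Ansley, C.~F. and Kohn, R. (1986). ``A note on reparameterizing a vector autoregressive moving average model to enforce stationarity.'' \emph{Journal of Statistical Computation and Simulation}, 24, 99--106.
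\item Barclay, S. (2004). ``Continuity of the spectral factorization mapping.'' \emph{Journal of the London Mathematical Society}, 70, 763--779.
\item Bloomfield, P. (1973). ``An exponential model for the spectrum of a scalar time series.'' \emph{Biometrika}, 60, 217--226.
\item Boguslavskaya, E. (2026). ``Entire logarithmic signatures of bounded-variation paths in finite dimensions.'' arXiv:2607.26377.
\item Brudnyi, A. (2020). ``On exponential factorizations of matrices over Banach algebras.'' arXiv:2010.12903.
\item Casas, F. (2007). ``Sufficient conditions for the convergence of the Magnus expansion.'' arXiv:0711.2381.
\item Cavicchioli, M. (2020). ``Generalised cepstral models for the spectrum of vector time series.'' \emph{Electronic Journal of Statistics}, 14, 605--631.
\item Ephremidze, L., Janashia, G., and Lagvilava, E. (2011). ``On approximate spectral factorization of matrix functions.'' \emph{Journal of Fourier Analysis and Applications}, 17, 976--990.
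\item Holan, S.~H., McElroy, T.~S., and Wu, G. (2014). ``The cepstral model for multivariate time series: The vector exponential model.'' arXiv:1406.0801. Published in \emph{Statistica Sinica}, 27 (2017), 23--42.
\item Kutzschebauch, F. and Studer, L. (2019). ``Exponential factorizations of holomorphic maps.'' arXiv:1905.01650.
\item Moan, P.~C. and Niesen, J. (2008). ``Convergence of the Magnus series.'' \emph{Foundations of Computational Mathematics}, 8, 291--301.
\item Mortini, R. and Rupp, R. (2018). ``Logarithms and exponentials in the matrix algebra $\mathcal M_2(A)$.'' \emph{Computational Methods and Function Theory}, 18, 53--87.
\item Powers, R.~T. and St{\o}rmer, E. (1970). ``Free states of the canonical anticommutation relations.'' \emph{Communications in Mathematical Physics}, 16, 1--33.
\item Roy, A., McElroy, T.~S., and Linton, P. (2019). ``Constrained estimation of causal invertible VARMA.'' \emph{Statistica Sinica}, 29, 455--478.
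\item Tikhonov, S. and Yuditskii, P. (2018). ``Sharp Remez inequality.'' arXiv:1809.09726.
\item Van Loan, C. (1977). ``The sensitivity of the matrix exponential.'' \emph{SIAM Journal on Numerical Analysis}, 14, 971--981.
\item Wiener, N. and Masani, P. (1957). ``The prediction theory of multivariate stochastic processes, I.'' \emph{Acta Mathematica}, 98, 111--150.
\end{description}

\end{document}
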